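# The curse of dimensionality in partially linear modal regression: the minimax exponent for the parametric component

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the linear coefficients of a partially linear model can be estimated when the error has conditional mode zero. The linear covariates are bounded, nondegenerate and fixed in number. The nonparametric component is an $s$-smooth function of $q$ covariates whose density is bounded above and below. The error density is $\alpha$-smooth, $\alpha\ge2$, and has a nondegenerate mode, but may depend arbitrarily on the covariates. For a sufficiently large class of this kind, we show that the minimax rate is $n^{-\gamma+o(1)}$, where $\gamma$ is the smallest of three explicit exponents. For $\alpha=3$, the rate $n^{-2/7}$ of linear modal regression is attained when $q<7s/2$ and is unattainable when $q>7s/2$. The upper bound comes from a multilevel pairwise estimator that uses the parameters of the class. Strictly below the critical dimension, an undersmoothed version is asymptotically normal. The lower bound holds even if the law of the covariates is known.

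**Keywords** Partially linear models · Modal regression · Minimax rate · Curse of dimensionality · Moment matching

## 1 Introduction

The partially linear modal regression model is

$$Y=X^T\beta+f(Z)+\varepsilon,\qquad \mathrm{Mode}(\varepsilon\mid X,Z)=0,\tag{1}$$

where $X\in\mathbb R^p$, $Z\in[0,1]^q$, and $f$ is unknown. The conditional density $g(\cdot|u)$ of $\varepsilon$ given $U=(X,Z)=u$ may be skewed and may change with $u$. We observe $n$ independent copies of $O=(X,Z,Y)$. For mean regression, Robinson (1988) showed that under smoothness conditions $\beta$ can be estimated as fast as if $f$ were known. We ask when this is true of the mode, and what the best rate is otherwise.

Modal regression goes back to Lee (1989) and has developed in two directions. Yao et al. (2012) used a kernel objective with a fixed bandwidth as a robust loss. Yang et al. (2020) carried this approach to partially linear models with diverging $p$. They motivate it in part by skewed errors, and they close by pointing to the curse of dimensionality in $Z$. Their theory requires the kernel score to have conditional mean zero. This holds under symmetry, but generally fails in (1).

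To estimate the mode itself, the bandwidth must vanish. Kemp and Santos Silva (2012) and Yao and Li (2014) studied this for linear models, where the benchmark rate for a three times differentiable density is $n^{-2/7}$. This is also the optimal rate for a single mode; see Has'minskii (1979) and Tsybakov (1990) for the minimax theory. Krief (2017) and Ullah et al. (2023) gave sufficient conditions for estimating $\beta$ in (1) and in its varying coefficient version. To our knowledge, neither the necessary smoothness nor the optimal rate in its absence has been identified.

Suppose that $f$ has Hölder smoothness $s>0$ and that each $g(\cdot|u)$ has Hölder smoothness $\alpha\ge2$. Put

$$\kappa=\frac{2\alpha+1}{\alpha-1},\qquad \kappa'=\frac{2\alpha+1}{\alpha-2},\qquad \tau=\frac qs,\qquad \tau'=\frac q{\min(s,1)},$$

with $\kappa'=\infty$ if $\alpha=2$. Let $\gamma=\min(\gamma_1,\gamma_2,\gamma_3)$, where

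$$\gamma_1=\frac1\kappa,\qquad \gamma_2=\frac{\alpha-1}{\kappa+\tau},\qquad \gamma_3=\frac1\tau+\frac{1-\kappa/\tau}{\kappa'+\tau'}.\tag{2}$$

For fixed $p$, and under conditions (A1)–(A4) below, we obtain three results. First, we construct an estimator with rate $n^{-\gamma+\eta}$ for any $\eta>0$. It has the exact rate $n^{-\gamma_1}$ of the problem with known $f$ when

$$q/s<\kappa\min(\alpha-2,1).\tag{3}$$

Second, under (3) we obtain confidence regions, with no smoothness of $g$ or of the design in the covariates. Third, if the constant bounding the class is large enough, no estimator has an exponent larger than $\gamma$.

For example, take $\alpha=3$ and a twice differentiable $f$. Then $\gamma=2/7$ for $q\le7$, and $\gamma=(3q+7)/\{q(q+7)\}$ for $q\ge7$. If instead $\alpha=2$, then $\gamma=s/(5s+q)$, so $\beta$ suffers a nonparametric rate in every dimension.

Several of our tools have precedents. Pairwise differencing is discussed by Honoré and Powell (2005). Truncated higher-order corrections, and priors that are independent over small cells, are used by Robins et al. (2008, 2009). Moment matching through duality appears in Lepski et al. (1999). For variance estimation under a rough design density, Aronow and Lopatto (2026) showed that the rate for $s\le1$ does not extend to $s>1$. In that problem Dobriban et al. (2026) combined close pairs with a polynomial fit at a coarser scale, and our last step uses the same idea. The additional difficulty for the mode is that its score is weighted by the curvature of $g$, which is both arbitrary in $u$ and expensive to estimate.

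Section 2 describes the estimator and its properties, and Sect. 3 gives the lower bound. Section 4 specifies the bandwidths and the algorithm. Section 5 concludes. Proofs are in the Appendix.

## 2 Estimation procedure

### 2.1 A pairwise estimating equation

Let $\phi$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Write $\phi_h(t)=h^{-1}\phi(t/h)$. Given preliminary estimates $\tilde\beta$ and $\tilde f$ from other data, put

$$\Delta=\beta-\tilde\beta,\qquad d=f-\tilde f,\qquad D(u)=x^T\Delta+d(z).$$

The residual is $e=Y-X^T\tilde\beta-\tilde f(Z)=\varepsilon+D(U)$. For $\alpha>2$, let $c(u)=-g''(-D(u)|u)$. Since $g'(0|u)=0$, Taylor expansion gives

$$\begin{aligned}E\{-\phi_h'(e)|U\}&=c(U)D(U)+O\big(h^{\alpha-1}+|D(U)|^{\min(\alpha-1,2)}\big),\\ E\{-\phi_k''(e)|U\}&=c(U)+O(k^{\alpha-2}).\end{aligned}\tag{4}$$

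The function $c$ cannot be estimated by smoothing over $u$. However, the product of these two scores at independent observations $O$ and $O'$ has conditional mean close to $cc'D(U)$, where $c'=c(U')$. For any symmetric weight $K=K(Z,Z')$,

$$E\{K(X-X')cc'D(U)\}=\Sigma_1\Delta+\tfrac12E\big[Kcc'(X-X')\{d(Z)-d(Z')\}\big],\tag{5}$$

where $\Sigma_1=\frac12E\{Kcc'(X-X')(X-X')^T\}$. The last term is small if $K$ selects close pairs, however rough $c$ may be.

A single small bandwidth $k$ would make this equation too noisy. We therefore expand the curvature score over a sequence of bandwidths. Each increment is multiplied only by a score, or an estimate of $d$, that is just accurate enough for it. Section 4 defines the resulting estimator $\hat\beta$ in terms of a target accuracy $\delta$ and a number of levels $L$.

### 2.2 Theoretical properties

The norm $\|\cdot\|_{C^s}$ is the sum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder seminorms, of exponent $s-\lceil s\rceil+1$, of those of highest order. Fix $\alpha\ge2$, $s>0$, $p,q\ge1$ and $M$. Let $\mathcal P$ be the set of laws obeying (1) and the following conditions.

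(A1) $\|X\|\le M$, $E\{\mathrm{cov}(X|Z)\}\succeq M^{-1}I_p$, and $Z$ has a density on $[0,1]^q$ with values in $[M^{-1},M]$.

(A2) $\|\beta\|\le M$ and $\|f\|_{C^s}\le M$.

(A3) $\|g(\cdot|u)\|_{C^\alpha(\mathbb R)}\le M$ for all $u$.

(A4) $g(t|u)\le g(0|u)-M^{-1}\min(t^2,1)$ for all $t$ and $u$.

**Remark 1** The covariance condition in (A1) is the usual identification condition, and (A4) says that the mode is unique and nondegenerate. No moment of $\varepsilon$ is needed. The design density, $E(X|Z)$, and the dependence of $g$ on $u$ need only be measurable.

**Theorem 1** *For every $\eta>0$ there is an estimator such that, uniformly over $\mathcal P$,*

$$\|\hat\beta-\beta\|=O_p(n^{-\gamma+\eta}).$$

*If (3) holds, there is an estimator with $\|\hat\beta-\beta\|=O_p(n^{-\gamma_1})$ uniformly over $\mathcal P$.*

Under (3), slight undersmoothing makes the bias negligible. The matrices $\hat\Sigma_1$ and $\hat\Sigma_2$ below are defined in Sect. 4.2.

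**Theorem 2** *Assume (3). Take $\delta=n^{-\gamma_1}/\log n$, and let $L$ be fixed and sufficiently large. Along any sequence of laws in $\mathcal P$,*

$$(\hat\Sigma_1^{-1}\hat\Sigma_2\hat\Sigma_1^{-1})^{-1/2}(\hat\beta-\beta)\to N(0,I_p)$$

*in distribution. With probability tending to one, the eigenvalues of $\hat\Sigma_1^{-1}\hat\Sigma_2\hat\Sigma_1^{-1}$ are of order $(nh^3)^{-1}$, where $h=\delta^{1/(\alpha-1)}$.*

## 3 Minimax lower bound

### 3.1 Theoretical properties

**Theorem 3** *There are $M_0$ and $c_*>0$, depending only on $(\alpha,s,p,q)$, such that for $M\ge M_0$ and every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P}P\big\{\|\hat\beta-\beta\|\ge\max(c_*n^{-\gamma_1},\,n^{-\gamma-\eta})\big\}\ge\tfrac14 .$$

*This remains true if the estimator is given the law of $(X,Z)$.*

Theorems 1 and 3 identify $\gamma$ as the minimax exponent. Note that $\gamma_2-\gamma_1$ has the sign of $(\alpha-2)\kappa-\tau$, and $\gamma_3-\gamma_1$ has the sign of $\kappa-\tau$. Hence (3) is sharp: when the inequality is strictly reversed, ignorance of $f$ costs a power of $n$.

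**Remark 2** The same exponent governs variable selection. If all nonzero coefficients exceed $n^{-\gamma+\eta}$ in absolute value, thresholding the estimator of Theorem 1 (with $\eta/4$ in place of $\eta$) at $n^{-\gamma+\eta/2}$ selects them consistently. The proof of Theorem 3 tests $\beta=0$ against one nonzero coefficient. It therefore shows that uniformly consistent selection is impossible with $n^{-\gamma-\eta}$ in place of $n^{-\gamma+\eta}$.

### 3.2 Interpretation

The exponent $\gamma_1$ is the cost of locating one mode. For $\gamma_2$, let

$$r=n^{-1/(\kappa+\tau)},$$

which is essentially the accuracy of a local polynomial modal fit of $f$. Over a window of width $r$, the function $g'$ can depart from a polynomial by $r^{\alpha-1}$. A shift of this size can be hidden.

The exponent $\gamma_3$ arises when the variation of $f$ between typical neighbours, $n^{-s/q}$, exceeds $n^{-\gamma_1}$. Only unusually close pairs are then informative. Even for those pairs, a change of curvature in a narrow window around the mode can imitate a shift. In this range $\gamma_3<2/(\kappa+\tau)$, so the optimal error is larger than $r^2$, the square of the nuisance error.

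Mean regression behaves quite differently. If $E(X|Z)$ is known and the errors have bounded variance, a root-$n$ estimator exists for every bounded $f$.

## 4 Bandwidth selection and estimation algorithm

### 4.1 Bandwidths and cells

Let $\alpha>2$. The target accuracy is one of the following:

(a) $\delta=n^{-\gamma'}$ with $1/(\kappa+\tau)<\gamma'<\gamma$;

(b) $\delta=n^{-\gamma_1}$ or $\delta=n^{-\gamma_1}/\log n$, when (3) holds.

Fix a large integer $L$ and put $\theta=\delta^{1/L}$. Define

$$l_0=\max\{l:\theta^{l+1}\ge r\},\qquad l_1=\max\{l\le L-1:n\theta^{l\tau}\ge\theta^{-\kappa'}\},\qquad \bar r=\theta^{l_0}.$$

For $1\le l\le L$, the bandwidths are $h_l=\theta^{l/(\alpha-1)}$ and $k_l=\theta^{l/(\alpha-2)}$. The scores are

$$A_l=-\phi'_{h_l}(e),\qquad B_l=-\phi''_{k_l}(e),\qquad \nabla B_l=B_l-B_{l-1},\qquad B_0=0.$$

"Cells of size $a$" are the dyadic cubes with side in $(a/2,a]$. Level-$l$ cells have size $\theta^{l/s}$. Pair cells have size $\theta^{l_1/s+(L-l_1)/\min(s,1)}$, and $v_n$ denotes their volume. Set $K(z,z')=v_n^{-1}$ if $z$ and $z'$ lie in the same pair cell, and $K(z,z')=0$ otherwise. For a cell $I$, let $\mathbf p_I(z)$ be the vector of monomials of degree less than $s$, in coordinates that rescale $I$ to the unit cube. It is zero outside $I$.

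### 4.2 Estimation algorithm

Half of the sample is used in Step 1. From the rest we draw $2L(L+1)$ disjoint folds with independent Poisson sizes of mean $n'=n/\{8L(L+1)\}$. There are too few observations only with exponentially small probability, and then we return zero. Write $\mathbb P\xi=n'^{-1}\sum\xi(O_i)$ for the sum over a fold.

**Step 1** Let $(\tilde\beta,\tilde f)$ maximize $\sum_i\phi_h\{Y_i-X_i^T\beta^\circ-f^\circ(Z_i)\}$ with $h=\bar r^{1/(\alpha-1)}$. Here $f^\circ$ is a combination of $\mathbf p_I$ on each cell $I$ of size $\bar r^{1/s}$. Its coefficients and the coordinates of $\beta^\circ$ range over the multiples of $1/n$ in $[-M-1,M+1]$.

If $\alpha=2$, we take $\bar r=n^{-\gamma'}$ with $0<\gamma'<\gamma$ and stop here.

**Step 2** Put $\hat d_l=0$ for $l\le l_0$, and define

$$\tilde A_l=A_l-\sum_{m=2}^l\nabla B_m\,\hat d_{l-m+1}(Z).$$

For $l=l_0+1,\dots,l_1$ in turn, take two new folds. Split the first at random into $j_n=\lceil\log^2n\rceil$ parts. For each level-$l$ cell $I$, part $i$, normalized by $n'/j_n$, gives an unbiased estimate $\hat\Gamma_{I,i}$ of $\Gamma_I=|I|^{-1}E(B_1\mathbf p_I\mathbf p_I^T)$. With $\mathbb P$ the second fold, put

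$$\hat H_I=\frac1{C_0}\sum_{j=0}^{j_n-1}\prod_{i=1}^j\Big(\mathrm{Id}-\frac{\hat\Gamma_{I,i}}{C_0}\Big),\qquad \hat a_I=\frac{\mathbb P(\tilde A_l\mathbf p_I)}{|I|},\qquad \hat d_l=\sum_I\mathbf p_I^T\hat H_I\hat a_I.$$

Here $C_0$ is a large constant depending on the class. For $l>l_1$, put $\hat d_l=\hat d_{l_1}$.

**Step 3** Let $R_l=\tilde A_l-B_1\hat d_l(Z)$ and

$$H(O,O')=K(Z,Z')(X-X')\sum_{m=1}^{L-l_1}R_{L-m+1}(O)\,\nabla B_m(O').$$

With two new folds $\mathbb P$ and $\mathbb P'$, compute

$$S=\mathbb P\mathbb P'H,\qquad \hat\Sigma_1=\tfrac12\mathbb P\mathbb P'\{K(X-X')(X-X')^TB_1(O)B_1(O')\}.$$

Replace $\tilde\beta$ by $\tilde\beta+\hat\Sigma_1^{-1}S$, or leave it unchanged if $\hat\Sigma_1$ is singular.

Run Steps 2 and 3 a total of $L$ times, keeping $\tilde f$ fixed, and call the result $\hat\beta$. In the last round, also compute

$$\hat w(U)=\mathbb P'\{K(Z,Z')(X-X')B_1(O')\},\qquad \hat\Sigma_2=n'^{-1}\mathbb P(\hat w\hat w^TA_L^2).$$

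## 5 Concluding discussion

We have found the minimax exponent for the linear part of model (1) under (A1)–(A4), for all $\alpha\ge2$, $s>0$ and $q\ge1$. Under (3) the rate is exact up to constants. Elsewhere, including the boundary of (3), a factor $n^{o(1)}$ remains undetermined.

The estimator uses $\alpha$, $s$ and $M$, and it splits the sample many times. It is designed to establish attainability, and we make no claim about its small-sample performance. Adaptation to unknown smoothness and a diverging number of linear covariates are not treated.

## Appendix: Proofs of theorems

Constants in $\lesssim$ and $O(\cdot)$ may depend on the class, the kernel, and the fixed integers $L$ and $J$. In the expressions $n^{-c}$, $\theta^{-C}$ and $\theta^{O(1)}$, the exponents are bounded independently of $L$, with $c>0$ fixed. Thus $\theta^{-C}n^{-c}\to0$ once $L$ is large.

**Lemma 1** *Suppose $\bar r\to0$ and $n\bar r^{\kappa+\tau}$ grows at least as a power of $n$. Then Step 1 gives $\|\Delta\|+\|d\|_\infty\lesssim\bar r$ with probability tending to one, uniformly over $\mathcal P$.*

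*Proof* Fix a cell $I$ and a candidate on it. Let $D$ be its regression error, which is bounded, and put

$$\|D\|_I^2=E(D^21_I),\qquad \xi=1_I\{\phi_h(\varepsilon)-\phi_h(\varepsilon+D)\}.$$

Smoothing by $\phi_h$ changes $g'$ by $O(h^{\alpha-1})=O(\bar r)$. Hence $E(\xi|U)=1_I\{g(0|U)-g(-D|U)+O(\bar r|D|)\}$. By (A3) and (A4),

$$c_1\|D\|_I^2-C_1\bar r^2|I|\le E\xi\le C_1(\|D\|_I^2+\bar r^2|I|).\tag{6}$$

Also $E\xi^2\lesssim h^{-3}\|D\|_I^2$ and $|\xi|\lesssim h^{-1}$. By Bernstein's inequality, the sample mean of $\xi$ deviates by more than $c_1(\|D\|_I^2+\bar r^2|I|)/2$ with probability at most $2\exp(-c_2n\bar r^{\kappa+\tau})$. There are polynomially many cells and candidates per cell. So, with probability tending to one, (6) holds for all these sample means, with other constants.

Sum over the cells, and compare the maximizer with the grid point nearest to $\beta$ and the Taylor polynomials of $f$. This gives $ED^2\lesssim\bar r^2$, and then $\|\Delta\|\lesssim\bar r$ by (A1). Given $\tilde\beta$, the objective is maximized separately on each cell. The same comparison on one cell gives $\|D\|_I^2\lesssim\bar r^2|I|$. Equivalence of norms for polynomials of bounded degree yields $\|d\|_\infty\lesssim\bar r$. □

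Now let $\alpha>2$. If $\tau\le\kappa$, then $\gamma_1\le2/(\kappa+\tau)$. If $\tau>\kappa$, then $\gamma_3<2/(\kappa+\tau)$, because $\kappa'+\tau'>\kappa+\tau$. Thus $\gamma\le\min(\alpha-1,2)/(\kappa+\tau)$, with strict inequality under (3). In both cases (a) and (b), for large $L$ and $n$, it follows that

$$l_0<l_1,\qquad \bar r^{\min(\alpha-1,2)}\le\delta,\qquad (r/\delta)^{\kappa'}\le n^{-c}\delta^{-\kappa}.\tag{7}$$

The last inequality uses $r^{\alpha-1}\le n^{-c}\delta$ and $\kappa'(\alpha-2)/(\alpha-1)=\kappa$.

Consider one round of Steps 2 and 3. Condition on the earlier data, and suppose that $\|d\|_\infty\lesssim\bar r$ and $\|\Delta\|\lesssim\vartheta$ for some $\vartheta\le\bar r$. Then $c(u)\in[M^{-1},M]$ for large $n$. By (4) and (7), for $l\le L$,

$$\begin{gathered}E(A_l|U)=cD+O(\theta^l),\qquad E(B_l|U)=c+O(\theta^l),\qquad E(\nabla B_l|U)=O(\theta^{l-1}),\\ E(A_l^2|U)\lesssim\theta^{l(2-\kappa)},\qquad E\{(\nabla B_l)^2|U\}\lesssim\theta^{l(2-\kappa')}.\end{gathered}\tag{8}$$

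Put $\nu=\max(\kappa+\tau,\kappa')$ and, for $l\ge l_0$,

$$W_l=\theta^{-\nu\{\min(l,l_1)-l_0\}-\kappa'(l-l_1)_+},\qquad Q_l=\theta^{2l}(\theta^{-l\kappa}+\theta^{-\kappa'}W_l).$$

Then $W_l\ge\theta^{-\kappa'}W_{l-1}$, and both $\theta^{2l}W_l$ and $Q_l$ increase with $l$. Unless stated otherwise, expectations below also average over the fits $\hat d_l$.

**Lemma 2** *For $l_0<l\le L$, uniformly in $z$, $U$ and nonrandom functions $|w|\le1$,*

*(i) $|E\hat d_l(z)-d(z)|\lesssim\theta^{\min(l,l_1)}+\vartheta$;*

*(ii) $E\hat d_l(z)^2\lesssim\theta^{2l}W_l$ and $E(R_l^2|U)\lesssim Q_l$;*

*(iii) $\mathrm{Var}(\int w\hat d_l\,dz)\lesssim Q_l/n$.*

*Proof* Claim (i) is trivial for $l\le l_0$. We use induction on $l\le l_1$, and write $n_l=n\theta^{l\tau}\ge\theta^{-\kappa'}$.

The eigenvalues of $\Gamma_I$ lie in $[C_0^{-1},C_0]$, and $E\|\hat\Gamma_{I,i}-\Gamma_I\|^2\lesssim j_n\theta^{2-\kappa'}/n_l=o(1)$. The factors in $\hat H_I$ are therefore independent with mean squared operator norm bounded below one. Summing the geometric series, and telescoping each product, we get

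$$E\hat H_I=\Gamma_I^{-1}+O(\delta),\qquad E\|\hat H_I\|^2\lesssim1,\qquad E\|\hat H_I-E\hat H_I\|^2\lesssim\theta^{-\kappa'}/n_l.\tag{9}$$

By (8) and the induction hypothesis,

$$E(\tilde A_l|U)=cD-E(B_l-B_1|U)\,d+O(\theta^l+\vartheta)=E(B_1|U)\,d+O(\theta^l+\vartheta).$$

On $I$, the function $\tilde f$ is a polynomial, so $d$ is within $O(\theta^l)$ of a polynomial of degree less than $s$. Since $\hat H_I$ and $\hat a_I$ are independent, (i) follows.

Next, summing over those $m\ge2$ with $l-m+1>l_0$,

$$E(\tilde A_l^2|U)\lesssim\theta^{l(2-\kappa)}+\sum_m\theta^{m(2-\kappa')}\theta^{2(l-m+1)}W_{l-m+1}\lesssim Q_l.\tag{10}$$

Given the lower-level fits, the variance of $\hat a_I$ thus has expectation $O(Q_l/n_l)$. Its conditional mean has second moment $O(\theta^{2l}W_l)$, by induction. Moreover $Q_l/n_l\lesssim\theta^{2l}W_l$, because $n\bar r^{\kappa+\tau}\ge1$ and $n_l\ge\theta^{-\kappa'}$. Together with (9), this bounds $E\hat d_l(z)^2$. Adding the term $m=1$ to (10) completes (ii).

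By (9) and these bounds, the variance of $\hat d_l(z)$ given the lower-level fits has expectation $O(Q_l/n_l)$. Different cells are conditionally independent, because the folds are Poisson. So the expected conditional variance of $\int w\hat d_l$ is $O(\theta^{l\tau}Q_l/n_l)=O(Q_l/n)$. Its conditional mean is a constant plus $\sum_{j<l}\int w_j\hat d_j$, with bounded nonrandom $w_j$. Induction gives (iii).

For $l>l_1$, the claims about $\hat d_l=\hat d_{l_1}$ follow by monotonicity, and (10) is unchanged. □

**Proof of Theorem 1** For $\alpha=2$ we have $\gamma=1/(\kappa+\tau)$, and Lemma 1 suffices. Let $\alpha>2$, $b=\theta^{l_1}$ and $\bar d=E\hat d_{l_1}$.

*The mean of $S$.* For $l>l_1$, (8) and Lemma 2(i) give

$$E(R_l|U)=c(D-\bar d)+O(\theta^l+\theta\vartheta).$$

Here we used that $E\hat d_{l-m+1}$ differs from $\bar d$ only when $m\ge2$, and then by $O(\theta^{l-m+1}+\vartheta)$. Since $|D-\bar d|\lesssim b+\vartheta$, summing over $m$ gives

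$$E(H|U,U')=K(X-X')\big[cc'\{D(U)-\bar d(Z)\}+O(\delta+\theta\vartheta)\big].$$

Rescale a level-$l_1$ cell to the unit cube. There $d-\bar d$ is a Taylor remainder of $C^s$ norm $O(b)$ plus a polynomial of size $O(b+\vartheta)$. A pair cell has relative side of order $(\delta/b)^{1/\min(s,1)}\le\delta/b\le\theta$. So $d-\bar d$ oscillates by $O(\delta+\theta\vartheta)$ on it. Applying (5) with $d-\bar d$ in place of $d$ yields

$$ES=\Sigma_1\Delta+O(\delta+\theta\vartheta).\tag{11}$$

By (A1), the eigenvalues of $\Sigma_1$ are bounded above and away from zero.

*The variance of $S$.* Given the fits, let $H_1(O)$ and $H_2(O')$ be the integrals of $H$ over its other argument. Then

$$S=E(S|\text{fits})+(\mathbb P-P)H_1+(\mathbb P'-P)H_2+(\mathbb P-P)(\mathbb P'-P)H.\tag{12}$$

The first term has variance $O(Q_{l_1}/n)$ by Lemma 2(iii). The second has variance $O(Q_L/n)$ by Lemma 2(ii).

For the third, $E(R_l|U=u,\text{fits})$ has second moment $O(\theta^{2l_1}W_{l_1})$ when $l>l_1$. Multiplying by $\theta^{(L-l_1)(2-\kappa')}$ shows that the variance is $O(\delta^2W_L/n)$.

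Put $\Xi=b^{-\kappa}(b/\delta)^{\kappa'}$, so that $\Xi\ge\delta^{-\kappa}$. The fourth term has variance of order at most

$$\frac1{n^2v_n}\max_{m\le L-l_1}Q_{L-m+1}\theta^{m(2-\kappa')}\lesssim\frac{\delta^2\theta^{-2\kappa'}(\Xi+W_L)}{n^2v_n}.$$

Consequently

$$\frac{E\|S-ES\|^2}{\delta^2}\lesssim\frac{\delta^{-\kappa}+\theta^{-\kappa'}W_L}n+\frac{\theta^{-2\kappa'}(\Xi+W_L)}{n^2v_n}.\tag{13}$$

From the definitions,

$$v_n\asymp b^\tau(\delta/b)^{\tau'},\qquad W_L\le\theta^{-C}\big\{\Xi/(nb^\tau)+(r/\delta)^{\kappa'}\big\}.\tag{14}$$

In case (a), (7) and (14) bound (13) by a multiple of $\theta^{-C}\Xi\{n^{-1}+(n^2v_n)^{-1}\}$. Also $b=\theta^{O(1)}\max(\delta,n^{-1/\tau})$. If $\delta\ge n^{-1/\tau}$, the bound is $O(\theta^{-C}n^{-\kappa(\gamma_1-\gamma')})$. Otherwise it is

$$O\big(\theta^{-C}n^{-1}b^{-\kappa}(b/\delta)^{\kappa'+\tau'}\big)=O\big(\theta^{-C}n^{-(\kappa'+\tau')(\gamma_3-\gamma')}\big).$$

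Both bounds tend to zero for large $L$.

In case (b), $\tau<\kappa$. Hence $l_1=L-1$, both $nb^\tau$ and $nv_n$ exceed $\theta^Cn^c$, and $\Xi\le\theta^{-\kappa'}\delta^{-\kappa}$. By (7) and (14), every term in (13) other than $\delta^{-\kappa}/n$ is $o(\delta^{-\kappa}/n)$. For $\delta=n^{-\gamma_1}$, (13) is therefore bounded.

*The update.* The matrix $\hat\Sigma_1$ has bias $O(\theta)$ and variance $O(\theta^{-2\kappa'}\{n^{-1}+(n^2v_n)^{-1}\})$. The bounds above show that this variance is $O(\theta^2)$ for large $L$. By (11), one round changes an error $O_p(\vartheta)$ into an error $O_p(\delta+\theta\vartheta)$. Lemma 1 lets us start from $\vartheta=\bar r$, so after $L$ rounds the error is $O_p(\delta)$. □

**Proof of Theorem 2** Let $h=h_L$ and $\sigma_n^2=(nh^3)^{-1}=\delta^{2-\kappa}/n$. Then $\delta=o(\sigma_n)$. By the preceding proof, a round changes an error $O_p(\vartheta)$ into $O_p(\sigma_n+\theta\vartheta)$. So $\Delta=O_p(\sigma_n)$ at the start of the last round, and we condition on the earlier data.

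The first, third and fourth terms of (12) have variance $o(\sigma_n^2)$. In the second, $H_1=w(U)R_L$, where $w(u)=E\{K(z,Z')(x-X')B_1(O')\}$. Replacing $R_L$ by $A_L$ makes an error of variance $O(\delta^2\theta^{-\kappa'}W_L/n)=o(\sigma_n^2)$. Hence

$$\hat\beta-\beta=\Sigma_1^{-1}(\mathbb P-P)(wA_L)+o_p(\sigma_n).$$

We have $w(u)=xw_1(z)-w_2(z)$ with $w_1$ bounded away from zero. Also $E(A_L^2|U)\asymp h^{-3}$, since (A4) implies $g(0|u)\ge1/M$. By (A1), $\Sigma_2=n'^{-1}E(ww^TA_L^2)$ has eigenvalues of order $\sigma_n^2$. Each summand is $O(n^{-1}h^{-2})=o(\sigma_n)$, so the central limit theorem for Poisson sums applies.

Finally, $E\|\hat w(u)-w(u)\|^2\lesssim\theta^{-\kappa'}/(nv_n)\to0$ uniformly in $u$, and $\hat w$ is independent of the fold $\mathbb P$. The entries of $n'^{-1}\mathbb P(ww^TA_L^2)$ have variance $O(\sigma_n^4/(nh))$. Thus $\hat\Sigma_2=\Sigma_2+o_p(\sigma_n^2)$, which completes the proof. □

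**Proof of Theorem 3** It suffices to find priors on $\mathcal P$, one with $\beta=0$ and one with $\beta=(\delta_n,0,\dots,0)^T$, whose mixtures are within total variation distance $1/2$. Every estimator then errs by $\delta_n/2$ with probability at least $1/4$ under some law in $\mathcal P$.

*The design.* For small $b>0$, divide $[0,1]^q$ into $N=\lceil b^{-1/s}\rceil^q$ equal cubic cells, and put $\lambda=n/N\le nb^\tau$. Within a cell we use coordinates $z\in[0,1]^q$, and call $[1/3,2/3]^q$ its core. Let $Z$ be uniform. The first coordinate of $X$, written $x$ from now on, is Bernoulli$(1/2)$ in the cores and zero elsewhere. The other coordinates are independent random signs and play no role. This design satisfies (A1) for large $M$, and it is the same under both priors.

Let $\mathcal F$ be the space of $C^s$ functions vanishing outside $[1/6,5/6]^q$. Fix a smooth $F_0\in\mathcal F$ equal to one on the core, and let $\mathcal B$ be the centred ball of radius $\|F_0\|_{C^s}+1$ in $\mathcal F$. If $f=bF$ on each cell, with $F\in2\mathcal B$ depending on the cell, then (A2) holds for large $M$.

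*The densities.* Fix a smooth, compactly supported density $g_0\le1/8$ that equals $1/8$ on $[-3,3]$. Fix a smooth $g_1$ with support in $[-3,3]$ and integral zero, such that $g_1(y)=1-y^2/2$ on $[-1,1]$ and $g_1\le1/2$ elsewhere. The conditional density of $Y$ will be

$$g_0(y)+c_0w(u)\{g_1(y)+\pi_u(y)\}.\tag{15}$$

Here $1\le w\le2$, and $\pi_u$ is smooth, with support in $[-1,1]$, integral zero and $\|\pi_u\|_{C^\alpha}\le1/10$. We choose $c_0>0$ so that the second term is at most $g_0/2$ in absolute value.

On $[-1,1]$, the function $g_1+\pi_u$ has second derivative at most $-0.9$ and maximum at least $0.9$. So the mode of (15) is the solution of $\pi_u'(y)=y$. After centring at the mode, (A3) and (A4) hold for large $M$.

Fix smooth functions $\chi_1,\chi_2,\chi_3$ with support in $[-1,1]$ and integral zero, equal on $[-1/2,1/2]$ to $y$, $y^2/2$ and $e^y$ respectively. Below, $h=C_1b^{1/(\alpha-1)}$. A large $C_1$ and a small $c_1\in(0,1)$, depending only on $(\alpha,s,q)$, ensure the bound on $\|\pi_u\|_{C^\alpha}$.

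*The exponent $\gamma_1$.* Take $w=1$, and compare $\pi_u=0$ with $\pi_u(y)=bxh\chi_1(y/h)$. The modes are $0$ and $bx$. The $\chi^2$ distance for one observation is $O(b^2h^3)=O(b^\kappa)$. So we may take $\delta_n=b$ to be a small multiple of $n^{-1/\kappa}$.

*Mixtures over cells.* In the other two constructions, the parameters of different cells are independent and identically distributed. Given the cell counts, the cells are then independent. Write $1+v$ for the likelihood ratio of one observation in a cell to a fixed reference law. Put

$$\Lambda_j=E_1v^{\otimes j}-E_0v^{\otimes j},$$

where $E_0$ and $E_1$ refer to the two priors. Since $v$ has mean zero under the reference law, the squared $L^2$ distance between the mixture likelihood ratios of a cell with $m$ observations is

$$\sum_{j=1}^m\binom mj\|\Lambda_j\|^2.\tag{16}$$

For $m\sim\mathrm{Bin}(n,1/N)$, we have $E\binom mj\le\lambda^j/j!$ and $E\{2^m\binom mj\}\le e^\lambda(2\lambda)^j/j!$.

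*The exponent $\gamma_2$.* Take $b=n^{-(1+\eta)/(\kappa+\tau)}$ and $w=1$. For $\xi\in\mathbb R^2$, let

$$\pi_u(y)=b\xi_1F_0(z)h\chi_1(y/h)+c_1b^{\alpha-1}x\{\xi_2h\chi_1(y/h)+b\chi_3(y/b)\}.$$

For $0\le t\le1$ and $0\le a\le1/2$, set

$$\xi=(a,-e^a)+\xi^{(t)},\qquad \xi^{(t)}=t(-c_1b^{\alpha-2},1).$$

For $x=0$ the mode is $b\xi_1F_0(z)$. For $x=1$ it is $ba=b\xi_1+c_1b^{\alpha-1}t$. Thus (1) holds with $\beta_1=c_1b^{\alpha-1}t$.

Under $t=0$, let $a$ be uniform. Fix an integer $J$. The functions $a^ie^{ja}$, $i+j\le J$, are linearly independent. Their span therefore contains a unique $\varrho$ such that, for every polynomial $\Pi$ of degree at most $J$,

$$\int_0^{1/2}\Pi(a,-e^a)\varrho(a)\,da=2\int_0^{1/2}\Pi\{(a,-e^a)-\xi^{(t)}\}\,da.$$

It has integral one, depends continuously on $\xi^{(t)}$, and equals $2$ when $\xi^{(t)}=0$. So it is a density for a small $t=t_J>0$ that does not depend on $n$. Use it as the prior of $a$ under $t=t_J$. The two laws of $\xi$ then have the same moments up to order $J$.

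Take $\xi=0$ as the reference. Then $v$ is linear in $\xi$ and $\|v\|^2\lesssim b^\kappa$. Hence $\Lambda_j=0$ for $j\le J$. Since $\lambda b^\kappa\le n^{-\eta}$, (16) bounds the total variation distance by $O(Nn^{-\eta J/2})$. This tends to zero for large $J$, and $\delta_n\asymp n^{-(1+\eta)\gamma_2}$.

*The exponent $\gamma_3$.* We may assume $\gamma_3<\min(\gamma_1,\gamma_2)$, which implies $\alpha>2$ and $\tau>\kappa$. Put

$$b=n^{-(1+\eta)/\tau},\qquad \omega=n^{1/\tau-\gamma_3},\qquad k=C_1\omega^{1/(\alpha-2)}.$$

Then $\omega\to0$. Also $k\ge C_1b$, because $\gamma_3<(\alpha-1)/\tau$.

The parameter of a cell is $\psi=(w,\zeta,F)$. Here $F\in\mathcal B$, and $w$ and $\zeta$ are measurable functions of $u$ with $1\le w\le2$ and $|\zeta|\le1$. For $0\le t\le1$, set $\mu(u)=F(z)+tx$ and

$$\pi_u(y)=b\mu(1+\omega\zeta)h\chi_1(y/h)-\omega\zeta k^2\chi_2(y/k).$$

The mode is exactly $b\mu(u)$, so $\beta_1=bt$. Take $g_0$ as the reference density. Then

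$$v=wV_0+w\zeta V_1,\qquad V_0=G_0+\mu G_1,\qquad V_1=\omega\mu G_1-G_2,$$

where $G_0=8c_0g_1$, $G_1=8c_0bh\chi_1(\cdot/h)$ and $G_2=8c_0\omega k^2\chi_2(\cdot/k)$ are functions of $y$ alone. They satisfy $\|G_0\|\lesssim1$, $\|G_1\|^2\lesssim b^\kappa$ and $\|G_2\|^2\lesssim\omega^{\kappa'}$.

Fix an integer $J>1/\eta$, and put

$$\ell=\Big\lfloor\frac{\log_2(1/\omega)}{\min(s,1)}\Big\rfloor,\qquad \rho_n^2=\ell^J\omega^{\tau'+\kappa'}b^\kappa.$$

By (2), $n\rho_n^2=\ell^Jn^{-\eta\kappa/\tau}\to0$. We use the following lemma, which is proved below.

**Lemma 3** *Let $T(\psi,t)=T_0+\sum_{j=1}^J\langle T_j,v^{\otimes j}\rangle$, where $T_0$ is real and the $T_j$ are symmetric with $\|T_j\|\le1$. There are $C_2$ and $t_0>0$, not depending on $n$ or $T$, such that for large $n$ and $0\le t\le t_0$,*

$$\sup_\psi|\partial_tT(\psi,t)|\le C_2\,\omega^{-1}\Big\{\ell^J\sup_\psi|T(\psi,t)|+\rho_n\Big\}.$$

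Put $t_*=\omega/(4C_2\ell^J)$. Let $\mathcal C_t$ be the convex hull of the vectors $(v^{\otimes j})_{j\le J}$ as $\psi$ varies, in the direct sum of the symmetric $L^2$ spaces. Suppose that $\mathcal C_0$ and $\mathcal C_{t_*}$ are at distance $d_*>0$. Separation in Hilbert space gives a $T$ as in Lemma 3 such that, for all $\psi$,

$$T(\psi,0)\le0,\qquad T(\psi,t_*)\ge d_*.$$

Let $T^*<\infty$ be the supremum of $|T|$ over all $\psi$ and $t\le t_*$. By Lemma 3, $|T(\psi,t)-T(\psi,0)|\le(T^*+\rho_n)/4$ for $t\le t_*$. Taking $t=t_*$ gives $d_*+|T(\psi,0)|\le(T^*+\rho_n)/4$. Combining the two inequalities gives $T^*\le(T^*+\rho_n)/2-d_*$, and so $d_*\le\rho_n/2$.

There are therefore finitely supported priors, for $t=0$ and $t=t_*$, with $\sum_{j\le J}\|\Lambda_j\|^2\le\rho_n^2$. Since $|v|\le1/2$, the squared Hellinger distance for a cell is at most $2^m$ times (16). Summing over cells, the squared Hellinger distance between the two mixtures is

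$$O(N\lambda\rho_n^2+N\lambda^{J+1})=O(n\rho_n^2+n^{1-\eta J})\to0.$$

The separation is $\delta_n=bt_*\asymp n^{-\gamma_3-\eta/\tau}(\log n)^{-J}$. As $\eta$ is arbitrary, the three constructions prove the theorem. □

**Proof of Lemma 3** Fix $t$, and write $\bar T=\sup_\psi|T(\psi,t)|$. We use a standard fact, obtained by restricting to lines and polarizing. Suppose that a polynomial of degree at most $J$ on a normed space is bounded by $\bar T$ on a fixed ball. Then it and its derivative are $O(\bar T)$ on any other fixed ball, and the symmetric multilinear forms of its homogeneous parts have norm $O(\bar T)$.

*Step 1: multilinear bounds.* Call $\Omega=\prod_{i=1}^j\varphi_i(u_i)$ a *product weight* if the $\varphi_i$ are measurable, possibly complex, and bounded by one. The function $v$ is linear in $(w,w\zeta)$, and these pairs fill a set containing a ball of radius $1/2$ in the supremum norm. Hence, for $j\le J$, $\sigma\in\{0,1\}^j$, $F\in\mathcal B$ and every product weight,

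$$|\langle T_j,\Omega\,V_{\sigma_1}\otimes\dots\otimes V_{\sigma_j}\rangle|\lesssim\bar T.\tag{17}$$

The inner product is a polynomial in $F$. Differentiating it in a direction $\Psi\in\mathcal F$ gives

$$\Big|\sum_{i=1}^j\omega^{\sigma_i}\big\langle T_j,\ \Omega\,\Psi(z_i)\,G_1(y_i)\prod_{i'\ne i}V_{\sigma_{i'}}(u_{i'},y_{i'})\big\rangle\Big|\lesssim\bar T\,\|\Psi\|_{C^s}.\tag{18}$$

By linearity, $\Psi$ may also be complex. For any bounded weight $\Omega$, define

$$\mathcal R(\Omega,F)=\langle T_j,\Omega\,G_1\otimes V_{\sigma_2}\otimes\dots\otimes V_{\sigma_j}\rangle.$$

We have $\partial_tv=xw(1+\omega\zeta)G_1$. So $\partial_tT$ is a bounded linear combination of terms $\mathcal R(x_1\Omega,F)$ with product weights $\Omega$, where $u_i=(x_i,z_i)$. It remains to bound these terms.

*Step 2: well-separated points.* Let $\iota$ be smooth, radial and nonincreasing in the radius, with $\iota(z)=1$ for $\|z\|\le\sqrt q$ and $\iota(z)=0$ for $\|z\|\ge2\sqrt q$. Put $\iota_l(z)=\iota(2^lz)-\iota(2^{l+1}z)\ge0$. Then $\sum_{l\ge0}\iota_l(z)=1$ for $0<\|z\|\le\sqrt q$. Define

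$$\Phi_l(z;z_1,z_2)=\iota_l(z_1-z_2)\times\begin{cases}1-\iota\{2^{l+2}(z-z_2)\},&s<1,\\[2pt] (z-z_2)^T(z_1-z_2)/\|z_1-z_2\|^2,&s\ge1.\end{cases}$$

This function vanishes at $z=z_2$ and equals $\iota_l(z_1-z_2)$ at $z=z_1$.

Apply Fourier inversion to the smooth, compactly supported factors. It expresses $\Phi_l$ as an integral of functions $\Psi(z)\varphi_1(z_1)\varphi_2(z_2)$ with $|\varphi_i|\le1$. The integral of $\|\Psi\|_{C^s}$ against the total variation of the mixing measure, which we call the cost, is $O(2^{l\min(s,1)})$. Indeed, dilation preserves the $L^1$ norm of a Fourier transform. For $s<1$, an exponential of frequency $\varpi$ has $C^s$ norm $O(1+\|\varpi\|^s)$. For $s\ge1$, the function $\iota_l(z)z/\|z\|^2$ is $2^l$ times a dilate of a fixed smooth function, and $z-z_2$ is already a sum of products.

Now put

$$\Phi(z)=F_0(z)\sum_{l_2+\dots+l_j\le\ell}\ \prod_{i=2}^j\Phi_{l_i}(z;z_1,z_i),\qquad \Gamma=\sum_{l_2+\dots+l_j\le\ell}\ \prod_{i=2}^j\iota_{l_i}(z_1-z_i),$$

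with $\Phi=F_0$ and $\Gamma=1$ if $j=1$. Then $\Phi(z_i)=0$ for $i\ge2$, and $x_1\Phi(z_1)=x_1\Gamma$. Since $C^s$ is an algebra, $\Phi$ is an integral of elements of $\mathcal F$ times product weights, with cost $O(\ell^J/\omega)$. Integrating (18) with $\sigma_1=0$ leaves only the term $i=1$. Therefore

$$|\mathcal R(x_1\Gamma\Omega,F)|\lesssim\ell^J\bar T/\omega.\tag{19}$$

*Step 3: the remaining configurations.* We have $0\le\Gamma\le1$ and

$$\|1-\Gamma\|^2\lesssim\sum_{l_2+\dots+l_j>\ell}2^{-q(l_2+\dots+l_j)}\lesssim\ell^J\omega^{\tau'}.$$

Also, $1-\Gamma$ is an integral of product weights against a measure of total variation $O(\ell^J)$. Let $\mathcal W$ be the set of weights $\Omega'=x_1(1-\Gamma)\Omega$ with $\Omega$ a product weight. Let $\mathcal R^*<\infty$ be the supremum of $|\mathcal R(\Omega',F)|$ over $\Omega'\in\mathcal W$ and $F\in\mathcal B$.

Integrating (17) with $\sigma_1=1$ gives

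$$\omega\,\mathcal R\{\mu(u_1)\Omega',F\}=\langle T_j,\Omega'\,G_2\otimes V_{\sigma_2}\otimes\dots\otimes V_{\sigma_j}\rangle+O(\ell^J\bar T).$$

Expand the $V_{\sigma_i}$ on the right. Under the reference law, $y$ is independent of $u$. So, by the Cauchy–Schwarz inequality, each term containing a factor $G_1$ is $O(\|1-\Gamma\|\,\|G_1\|\,\|G_2\|)=O(\rho_n)$. The one remaining term, say $\mathcal O(\Omega')$, does not depend on $F$. Thus, for all $F\in\mathcal B$ and $\Omega'\in\mathcal W$,

$$\omega\,\mathcal R\{\mu(u_1)\Omega',F\}=\mathcal O(\Omega')+O(\ell^J\bar T+\rho_n).\tag{20}$$

At $F=0$ we have $\mu(u_1)=tx_1$. So (20) gives $|\mathcal O(\Omega')|\lesssim\omega t\mathcal R^*+\ell^J\bar T+\rho_n$ for every $\Omega'\in\mathcal W$.

If $\|F-F_0\|_{C^s}\le1/2$, then $\mu\ge1/2$ on the core, and hence $\Omega'/\{2\mu(u_1)\}\in\mathcal W$. Using this weight in (20), we get

$$|\mathcal R(\Omega',F)|\lesssim t\mathcal R^*+(\ell^J\bar T+\rho_n)/\omega.$$

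Since $\mathcal R(\Omega',F)$ is a polynomial in $F$, this bound extends to all of $\mathcal B$. For $t\le t_0$ with $t_0$ small, the term $t\mathcal R^*$ can be absorbed, and so $\mathcal R^*\lesssim(\ell^J\bar T+\rho_n)/\omega$. Together with (19), this proves the lemma. □
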